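\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cut}{cut}
\allowdisplaybreaks

\title{The Sample Complexity of Convex Stochastic Composition Optimization\\ without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $\frac1n\sum_{i=1}^nF_i(\frac1m\sum_{j=1}^mG_j(x))+R(x)$ with convex Lipschitz outer functions and a smooth inner function, when the objective is convex but its Fenchel reformulation is not convex-concave. With a convex-concave reformulation, $O(\eps^{-2})$ inner samples give an $\eps$-solution. We prove that without it the optimal dimension-free sample complexity is $\Theta(\eps^{-4})$, and we determine the dependence of the leading term on every parameter. The lower bound holds for the explicit outer function $y_0+\max_ay_a$ and an objective that is affine on its domain. We also determine the number of proximal queries to the outer functions, which rises from $\sqrt n\,\eps^{-1}$ to $\sqrt n\,\eps^{-5/4}$. Finally, we show that a deterministic method attains the exponent $5/4$, using a recursive form of acceleration that tolerates much larger gradient errors than the usual analysis allows.
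\end{abstract}

\section{Introduction}
Risk-averse learning, policy evaluation and learning under expectation constraints lead to objectives in which one average sits inside another:
\begin{align}\label{eq:P}
\min_{x\in\R^N}\Big\{P(x)=\frac1n\sum_{i=1}^nF_i\Big(\frac1m\sum_{j=1}^mG_j(x)\Big)+R(x)\Big\}.
\end{align}
Here $G=\frac1m\sum_jG_j:\R^N\to\R^M$ is the inner function, $F=\frac1n\sum_iF_i$ is the outer function, and $R$ is a simple convex function. The outer function is often convex but not smooth. For example, the worst of several expected losses and the exact penalty for expectation constraints correspond to
\[
F(y)=\max_ay_a\qquad\text{and}\qquad F(y)=y_0+\max\{0,\max_ay_a\}.
\]

A sample of $G$ does not give an unbiased subgradient of $F\circ G$. The standard remedy for convex $F$ is the Fenchel reformulation
\begin{align}\label{eq:saddle}
\min_x\max_z\ \{\ip{z}{G(x)}-F^*(z)+R(x)\},
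\end{align}
which is linear in $G$. If (\ref{eq:saddle}) is convex-concave, stochastic primal-dual methods need $O(\eps^{-2})$ samples \cite{njls,zhanglan}, as in ordinary stochastic convex optimization.

Liu, Liu and Tao \cite{llt} observed that convexity of $P$ does not make (\ref{eq:saddle}) convex-concave. For instance, $\max\{1-x,\cos x-x\}$ is affine, although its second piece is not convex. They therefore designed duality-free methods, which avoid $F^*$ and differentiate $F$ instead. Their guarantees need a smooth $F$ and deteriorate as its smoothness constant grows. This leaves a basic question. Is the loss of duality only an obstacle for certain algorithms, or does it make the problem harder?

In this paper we show that the problem becomes harder, and we find by how much. Let $\ell$ bound the negative curvature of $\ip{z}{G(\cdot)}$ over the dual domain, let $D$ bound the distance to a solution, and put
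\begin{align}\label{eq:chi}
\chi=1+\ell D^2/\eps .
\end{align}
When $\ell=0$, problem (\ref{eq:saddle}) is convex-concave and $\chi=1$. We make three contributions.
\begin{itemize}
\item The loss of duality multiplies the sampling cost of the inner values by $\chi^2$. For fixed $\ell>0$ the sample complexity is therefore $\Theta(\eps^{-4})$ (Theorems \ref{thm:upper} and \ref{thm:inner}). This is our main result.
\item It multiplies the number of proximal queries to the $F_i$, which are the steps of dual coordinate methods, by $\chi^{1/4}$. This gives $\Theta(\sqrt n\,\eps^{-5/4})$ (Theorems \ref{thm:upper} and \ref{thm:outer}). The lower bound holds even though every $F_i\circ G$ is convex on the feasible set and its exact subgradients are available.
\item With exact evaluations, randomization is not needed for the exponent $5/4$ (Theorem \ref{thm:det}). This follows from a general result on acceleration with adversarial gradient errors.
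\end{itemize}

\subsection{Related work}
Wang, Fang and Liu \cite{wfl} analyzed stochastic compositional gradient descent for smooth outer functions. Variance reduction gave linear rates for smooth strongly convex finite sums \cite{lian,llt}, with later improvements in \cite{civr,xuxu}. These papers do not need (\ref{eq:saddle}) to be convex-concave, but their bounds depend on the smoothness of $F$.

Zhang and Lan \cite{zhanglan} allowed nonsmooth layers and obtained $O(\eps^{-2})$ samples. Their convexity and monotonicity conditions on the layers imply $\ell=0$, and the convex analysis in \cite{chayti} uses a related minorization condition. For affine $G$, smoothing \cite{nesterov} and accelerated dual coordinate methods \cite{asdca,spdc} give the rate $\tilde O(n+\sqrt n/\eps)$. Woodworth and Srebro \cite{ws} proved the corresponding lower bound for proximal oracles.

Without such conditions, the results that apply concern stationary points. Drusvyatskiy and Paquette \cite{dp} obtained $\tilde O(\eps^{-3})$ proximal queries, and a constant closely related to $\ell$ appears in their inertial method. Zhang and Xiao \cite{zx} obtained $O(\eps^{-5})$ inner samples for a gradient mapping of norm $\eps$. This is the best sample bound we know of that covers our outer functions. Lower bounds for nonconvex-concave minimax problems were proved recently in \cite{pan,wuguyang,wuetal}. They also concern stationarity and do not keep the primal function convex.

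Several of our tools are known. The subproblem solver follows \cite{spdc}, with the extrapolation used for nonlinear couplings in \cite{ha}. Asi et al.\ \cite{asi} introduced the use of multilevel Monte Carlo \cite{bg} to estimate proximal points inside an accelerated stochastic method \cite{lan}; we change the solver and the level probabilities. The deterministic method nests the Monteiro--Svaiter scheme \cite{ms} with recursive regularization \cite{az}. Hiding a direction in a flat region appears in \cite{jlgj}, and rarely informative samples appear in \cite{arjevani}. The outer lower bound builds on Nemirovski's maximum function \cite{ny}, the alternating links of \cite{ws}, and the auxiliary chains of \cite{ltzj}. Both of our constructions must also keep the objective exactly convex, which we achieve by confining the non-convexity to pieces that are never active.

\section{Preliminaries}
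We write $\|\cdot\|$ for the Euclidean and operator norms, $[n]=\{1,\dots,n\}$, $\partial G$ for the Jacobian, and $f=F\circ G$.

\begin{definition}
For a closed convex function $h$, the conjugate is $h^*(z)=\sup_y\{\ip zy-h(y)\}$, and the proximal map is $\prox_{\tau h}(y)=\arg\min_v\{h(v)+\frac1{2\tau}\|v-y\|^2\}$.
\end{definition}

\begin{assumption}\label{as:1}
Each $F_i:\R^M\to\R$ is convex and $B_F$-Lipschitz. The function $G$ is $B_G$-Lipschitz, and $\partial G$ is $L_G$-Lipschitz. We put $B=B_FB_G>0$ and $L=B_FL_G$.
\end{assumption}

\begin{assumption}\label{as:2}
Each $G_j$ is differentiable, and for all $x$,
\[
\frac1m\sum_j\|G_j(x)-G(x)\|^2\le\sigma_0^2,\qquad \frac1m\sum_j\|\partial G_j(x)-\partial G(x)\|^2\le\sigma_1^2 .
\]
\end{assumption}

\begin{assumption}\label{as:3}
The function $R$ is proper, closed and convex. The objective $P$ is convex and has a minimizer $x^*$ with $\|x^*\|\le D$. For every $z\in Z:=\frac1n\sum_i\dom F_i^*$, the function $\ip z{G(x)}+\frac\ell2\|x\|^2$ is convex.
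\end{assumption}

Elements of $\dom F_i^*$ have norm at most $B_F$. Hence the last condition always holds with $\ell=L$, and we take $0\le\ell\le L$.

\begin{definition}\label{def:alg}
An \emph{inner query} $(j,x)$ returns $G_j(x)$ and $\partial G_j(x)$. An \emph{outer query} $(i,y,\tau)$ returns $F_i(y)$, the least-norm subgradient of $F_i$ at $y$, and $\prox_{\tau F_i}(y)$. An algorithm knows $R$ and the constants above. It may be randomized and may query arbitrary points, and its query budgets may not depend on the dimensions $N,M$. It \emph{solves the problem} if, on every instance, it returns $\hat x$ with $P(\hat x)-P(x^*)\le\eps$ with probability at least $2/3$.
\end{definition}

\begin{remark}\label{rem:merge}
Either sum can be merged. Replacing every $G_j$ by $G$ gives $\sigma_0=\sigma_1=0$, at $m$ inner queries per evaluation. Replacing the outer function by $\frac1n\sum_iF_i(\sqrt n\,y_i)$ and $G_j$ by $(G_j,\dots,G_j)/\sqrt n$ gives $n=1$, at $n$ outer queries per proximal step. Neither operation changes $P$ or the other constants.
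\end{remark}

\section{A primal-dual method for the proximal subproblem}
A proximal term restores duality. Let $\rho=\ell+\eps/D^2$, so that $\rho D^2=\chi\eps$, and define
\[
R_x(u)=R(u)+\tfrac\rho2\|u-x\|^2,\qquad Q_x=f+R_x,\qquad p(x)=\arg\min Q_x,\qquad P_\rho(x)=\min Q_x .
\]
The Fenchel reformulation of $Q_x$ is convex-concave because $\rho\ge\ell$. Since $P$ is convex, $Q_x$ is $\rho$-strongly convex. The Moreau envelope $P_\rho$ is convex and $\rho$-smooth, has gradient $\rho(x-p(x))$, and attains its minimum $P(x^*)$ at $x^*$.

Algorithm \ref{alg:pd} minimizes $Q_x$. Each iteration uses one outer query and three inner queries. We write $\bar z=\frac1n\sum_iz_i$.

\begin{algorithm}[h]
\caption{Primal-dual method for $Q_x$}\label{alg:pd}
\begin{algorithmic}[1]
\Require center $x$, starting point $u_0$, radius $r$, number of iterations $K$
\State $\tau=(B_Gr+\sigma_0\sqrt K)/(\sqrt nB_F)$, \quad $\eta=4L+(43\sqrt nB+B_F\sigma_1\sqrt K)/r$
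\State $u_{-1}=u_0$, and $z_i^0=0$ for $i\in[n]$
\For{$k=1,\dots,K$}
\State Draw $j,j'\in[m]$ and $i\in[n]$ uniformly and independently
\State $y_k=2G_j(u_{k-1})-G_j(u_{k-2})$, \quad $w=y_k+\tau z_i^{k-1}$
\State $z_i^k=(w-\prox_{\tau F_i}(w))/\tau$; the other blocks are unchanged
\State $d_k=z_i^k-z_i^{k-1}$, \quad $\zeta_k=\bar z^{k-1}+d_k$, \quad $g_k=\partial G_{j'}(u_{k-1})^{\mathsf T}\zeta_k$
\State $u_k=\arg\min_u\{\ip{g_k}u+R_x(u)+\frac\eta2\|u-u_{k-1}\|^2\}$
\EndFor
\State \Return $\bar u=\frac1K\sum_{k=1}^Ku_k$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:pd}
Suppose Assumptions \ref{as:1}--\ref{as:3} hold and $\E\|u_0-p(x)\|^2\le r^2$. Then
\begin{align}\label{eq:pd}
\E Q_x(\bar u)-P_\rho(x)\le\frac{(2L+\rho)r^2+25\sqrt nBr}{K}+\frac{24\sqrt nB_F\sigma_0+19B_F\sigma_1r}{\sqrt K}.
\end{align}
\end{lemma}

We restart the method as follows. Let $r_s=2^{1-s}B/\rho$ and $u^{(0)}(x)=\arg\min R_x$. For $s\ge1$, let $u^{(s)}(x)$ be the output of Algorithm \ref{alg:pd} started at $u^{(s-1)}(x)$ with $r=r_{s-1}$. Use the least $K$ for which the right side of (\ref{eq:pd}) is at most $\rho r^2/8$.

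\begin{corollary}\label{cor:levels}
For all $x$ and $s\ge0$,
\begin{align}\label{eq:levels}
\tfrac\rho2\E\|u^{(s)}(x)-p(x)\|^2\le\E Q_x(u^{(s)}(x))-P_\rho(x)\le\tfrac\rho2r_s^2 .
\end{align}
The point $u^{(0)}(x)$ needs no queries. The number of iterations needed for $u^{(1)}(x),\dots,u^{(s)}(x)$ is
\begin{align}\label{eq:cost}
O\Big(s\Big(1+\frac L\rho\Big)+\frac{\sqrt nB}{\rho r_s}+\frac{B_F^2\sigma_1^2}{\rho^2r_s^2}+\frac{nB_F^2\sigma_0^2}{\rho^2r_s^4}\Big).
\end{align}
\end{corollary}

\section{Multilevel methods for stochastic composition optimization}
An accelerated method minimizes $P_\rho$ in $O(\sqrt\chi)$ steps. The usual inexact analysis \cite{srb} asks for gradient errors of order $\eps/D$ in most of these steps. By (\ref{eq:cost}), this would cost $\eps^{-9/2}$ inner samples, or $\eps^{-3/2}$ iterations with exact evaluations. We give two ways to reduce the cost.

\subsection{Estimating the proximal point by randomization}
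Only the bias of the gradient has to be as small as $\eps/D$, so the accurate levels can be computed rarely. Put
\[
T=\lceil10\sqrt\chi\rceil,\qquad\bar r=DT^{-3/2},\qquad\underline r=DT^{-2}.
\]
Let $s_0$ and $s_1$ be the least $s\ge0$ with $r_s\le\bar r$ and $r_s\le\underline r$, respectively. For $s_0<s\le s_1$ define
\begin{align}\label{eq:pi}
\pi_s=\frac{r_s^2}{\bar r^2w_s},\qquad w_s=\sqrt{\frac{r_s}{\bar r}}+\frac1{\log_2T}+\frac{\underline r}{r_s}.
\end{align}
The three terms of $w_s$ correspond to the last three terms of (\ref{eq:cost}). Note that $\sum_s\pi_s\le\sum_s(r_s/\bar r)^{3/2}<1$.

\begin{algorithm}[h]
\caption{Multilevel proximal method}\label{alg:ml}
\begin{algorithmic}[1]
\State $a_0=b_0=0$
\For{$t=1,\dots,T$}
\State $\alpha_t=2/(t+1)$, \quad $x_t=(1-\alpha_t)a_{t-1}+\alpha_tb_{t-1}$
\State Draw $J=s$ with probability $\pi_s$ for $s_0<s\le s_1$, and $J=s_0$ otherwise
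\State Compute $u^{(0)},\dots,u^{(J)}$ at the center $x_t$
\State $\hat p_t=u^{(s_0)}+(u^{(J)}-u^{(J-1)})/\pi_J$ if $J>s_0$, and $\hat p_t=u^{(s_0)}$ otherwise
\State $b_t=b_{t-1}-\frac t4(x_t-\hat p_t)$, \quad $a_t=(1-\alpha_t)a_{t-1}+\alpha_tb_t$
\EndFor
\State \Return $\hat x=u^{(s_0)}(a_T)$
\end{algorithmic}
\end{algorithm}

\subsubsection{Convergence analysis}
\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{as:1}--\ref{as:3} hold. Algorithm \ref{alg:ml} satisfies $\E P(\hat x)-P(x^*)\le\eps$. Its expected number of primal-dual iterations is
\begin{align}\label{eq:upper}
O\bigg(\frac{nB_F^2\sigma_0^2}{\eps^2}\chi^2+\frac{\sqrt nBD}\eps\chi^{1/4}+\frac{B_F^2\sigma_1^2D^2}{\eps^2}\log^2(2\chi)+\Big(\sqrt\chi+\frac{LD^2}{\eps\sqrt\chi}\Big)\log\Big(2+\frac{BD}\eps\Big)\bigg).
\end{align}
\end{theorem}

\begin{remark}\label{rem:budget}
The bound does not depend on $m$, and the individual $G_j$ need no Lipschitz constants. To meet Definition \ref{def:alg}, run the method with accuracy $\eps/6$ and stop it at six times its expected cost. Markov's inequality then gives success probability at least $2/3$.
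\end{remark}

\subsection{A deterministic recursive method}
Without randomization, errors cannot be expected to cancel. We use a different observation. An accelerated proximal point method has to \emph{locate} each proximal point only roughly, provided that it then \emph{evaluates} one gradient there accurately. Locating the point is a better conditioned problem of the same kind, with a larger tolerance, so the idea can be applied recursively. Each level takes the square root of the condition number and loses a constant factor.

\subsubsection{Convergence analysis}
\begin{lemma}\label{lem:det}
Let $\varphi$ be convex and $\rho$-smooth with a minimizer of norm at most $D$, and let $\kappa=\rho D^2/\eps\ge1$. Suppose that, for any $x$ and $\delta>0$, an arbitrary vector within distance $\delta$ of $\nabla\varphi(x)$ is available at price $1/\delta$. Then a deterministic method finds an $\eps/2$-minimizer at total price $O(\frac D\eps\kappa^{1/4}\log^c(2\kappa))$, where $c$ is an absolute constant.
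\end{lemma}

The usual analysis gives $\kappa^{1/2}$ in place of $\kappa^{1/4}$.

\begin{theorem}\label{thm:det}
Suppose Assumptions \ref{as:1} and \ref{as:3} hold, and let $\chi_L=1+LD^2/\eps$. A deterministic method finds $\hat x$ with $P(\hat x)-P(x^*)\le\eps$ using
\[
O\Big(\frac{BD}\eps\,\chi_L^{1/4}\log^c(2\chi_L)\Big)
\]
evaluations of $G$, products $\partial G(x)^{\mathsf T}z$, and proximal steps on each $F_i$.
\end{theorem}

\section{Lower bounds}
In this section $c_0>0$ is a small absolute constant.

\subsection{Inner samples}
\begin{theorem}\label{thm:inner}
Let $0\le\ell\le L$ and $\eps\le c_0BD$. Every algorithm that solves the problem must, on some instance, query
\[
\Omega\Big(\min\Big\{m,\ \frac{B_F^2\sigma_0^2}{\eps^2}\chi^2\Big\}\Big)
\]
different inner functions. This holds even if every $F_i$ is the known function $\frac{B_F}{\sqrt2}(y_0+\max_{a\ge1}y_a)$, $R$ is the indicator of a ball, $f$ is affine on that ball, and the $G_j$ differ only by constants.
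\end{theorem}

The idea is as follows. With curvature $\ell$, a function of slope $\eps/D$ can level off after changing by only about $\eps^2/(\ell D^2)$. We place many such decoys under the maximum, each suggesting a different descent direction. They are too numerous to test one by one. The true piece can therefore be recognized only by estimating $G$ to accuracy about $\eps/(B_F\chi)$.

\begin{remark}\label{rem:bounded}
The bound does not rely on heavy tails. For $m$ of order $B_F^2\sigma_0^2\chi^2/\eps^2$ and another known polyhedral outer function, it holds with $\|G_j(x)-G(x)\|\le\sigma_0$ for all $j$ and $x$ (Appendix \ref{app:inner}). Letting $\ell$ grow also shows that Lipschitz constants and variances alone give no dimension-free sample bound.
\end{remark}

\subsection{Outer queries}
\begin{theorem}\label{thm:outer}
Let $0\le n\ell\le L$ and $\eps\le c_0BD/\sqrt n$. Every algorithm that solves the problem needs
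\[
\Omega\Big(\frac{BD}\eps\min\Big\{\sqrt n\,\chi^{1/4},\ \frac{BD}\eps\Big\}\Big)
\]
outer queries, whatever its budget of inner queries. This holds even if all $G_j$ equal $G$ and each $F_i\circ G$ is convex on $\dom R$.
\end{theorem}

The second term in the minimum corresponds to the stochastic subgradient method with exact $G$. Combining the upper and lower bounds gives the optimal rates.

\begin{corollary}\label{cor:main}
Fix $n$ and the constants in Assumptions \ref{as:1}--\ref{as:3}, with $0<\ell\le L$. For all sufficiently small $\eps$, the following hold with absolute implied constants.
\begin{itemize}
\item If $\sigma_0>0$, the optimal number of inner queries, in the worst case over $m$, is $\Theta(B_F^2\sigma_0^2\ell^2D^4\eps^{-4})$.
\item If $n\ell\le L$, the optimal number of outer queries is $\Theta(\sqrt nB\ell^{1/4}D^{3/2}\eps^{-5/4})$.
\end{itemize}
\end{corollary}
\begin{proof}
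Use Theorem \ref{thm:upper} and Remark \ref{rem:budget}, after merging the outer sum for the first claim and the inner sum for the second. The other terms of (\ref{eq:upper}) are of lower order as $\eps\to0$. Theorems \ref{thm:inner} and \ref{thm:outer} give the lower bounds.
\end{proof}

\section{Conclusions}
We determined what it costs when a convex composition problem has no convex-concave Fenchel reformulation. The number of inner samples rises from $\eps^{-2}$ to $\eps^{-4}$. The number of proximal queries rises from $\sqrt n\,\eps^{-1}$ to $\sqrt n\,\eps^{-5/4}$, and the exponent $5/4$ is attainable deterministically.

Some cases remain open. For $n>1$, the two optimal counts come from different ways of running Algorithm \ref{alg:ml}, and we have matched the dependence on $n$ only when $n\ell\le L$. Unlike Theorem \ref{thm:inner}, Theorem \ref{thm:outer} uses outer functions that are known only through their oracle. We also do not know whether the logarithms in Theorem \ref{thm:det} are necessary.

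\appendix
\section{Analysis tool}
\begin{lemma}\label{lem:three}
Let $h$ be closed and $\rho$-strongly convex, and let $u^+$ minimize $\ip gv+h(v)+\frac\eta2\|v-u\|^2$ over $v$. For all $p$,
\[
h(u^+)-h(p)\le\ip g{p-u^+}+\tfrac\eta2\|p-u\|^2-\tfrac{\eta+\rho}2\|p-u^+\|^2-\tfrac\eta2\|u^+-u\|^2 .
\]
\end{lemma}
\begin{proof}
The minimized function is $(\eta+\rho)$-strongly convex.
\end{proof}

\begin{lemma}\label{lem:mart}
If $\xi_k$ are martingale differences and $z$ is any random vector with $\|z\|\le B_F$, then
$\E\ip{\sum_k\xi_k}z\le B_F(\sum_k\E\|\xi_k\|^2)^{1/2}$.
\end{lemma}
\begin{proof}
Use the Cauchy--Schwarz inequality and the orthogonality of the $\xi_k$.
\end{proof}

The lower bounds use the following map to handle queries of large norm. Fix a smooth $\beta:\R\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$, and let $\cut(x)=\beta(\|x\|^2)x$. This map is the identity on the unit ball and satisfies $\|\cut(x)\|\le2$. The map and its Jacobian are Lipschitz with absolute constants.

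\section{Proof of the primal-dual method}
\textbf{Proof of Lemma \ref{lem:pd}}
\begin{proof}
Write $p=p(x)$. On $(\R^M)^n$ use the inner product $\ip z{z'}_n=\frac1n\sum_i\ip{z_i}{z_i'}$. Let
\[
\Psi(z)=\frac1n\sum_iF_i^*(z_i),\qquad\Phi(u,z)=\ip{\bar z}{G(u)}-\Psi(z)+R_x(u).
\]
Let $\hat z^k$ be the result of applying the dual step of iteration $k$ to every block. By Moreau's identity,
\begin{align}\label{eq:dualopt}
y_k-\tau(\hat z_i^k-z_i^{k-1})\in\partial F_i^*(\hat z_i^k).
\end{align}
Put $\delta_k=\hat z^k-z^{k-1}$, and let $\hat\zeta_k\in Z$ be the mean of the blocks of $\hat z^k$. Averaging over $i$ gives $\E_i\zeta_k=\hat\zeta_k$ and $\E_i\|d_k\|^2=\|\delta_k\|_n^2$. Also $\|\zeta_k\|\le3B_F$.

Put $\Delta_k=G(u_k)-G(u_{k-1})$, so that $\Delta_0=0$. Then $y_k=G(u_{k-1})+\Delta_{k-1}+e_k$, where the $e_k$ are martingale differences with $\E\|e_k\|^2\le9\sigma_0^2$. Define
\[
S=\sum_{k=1}^K\E\|d_k\|^2,\qquad V_k=\E\|u_k-u_{k-1}\|^2,\qquad V=\sum_{k=1}^KV_k .
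\]
Choose $z_i\in\partial F_i(G(\bar u))$. This random vector $z$ satisfies $Q_x(\bar u)=\Phi(\bar u,z)$. The function $\Phi(\cdot,z)$ is convex and $Q_x(p)\ge\Phi(p,\hat z^k)$, so
\begin{align}\label{eq:gap}
K\big(Q_x(\bar u)-Q_x(p)\big)\le\sum_k\big(\Phi(u_k,z)-\Phi(p,\hat z^k)\big).
\end{align}

For the dual part, (\ref{eq:dualopt}) gives
\[
\Psi(\hat z^k)-\Psi(z)\le\ip{\hat\zeta_k-\bar z}{y_k}+\tau\ip{\delta_k}{z-\hat z^k}_n .
\]
For the primal part, apply Lemma \ref{lem:three} to $R_x$ and split $p-u_k$ at $u_{k-1}$. Assumption \ref{as:3} gives
\[
\E\ip{g_k}{p-u_{k-1}}=\E\ip{\hat\zeta_k}{\partial G(u_{k-1})(p-u_{k-1})}\le\E\ip{\hat\zeta_k}{G(p)-G(u_{k-1})}+\tfrac\ell2\E\|p-u_{k-1}\|^2,
\]
and Assumptions \ref{as:1} and \ref{as:2} give
\[
\E\ip{g_k}{u_{k-1}-u_k}\le-\E\ip{\zeta_k}{\Delta_k}+\tfrac{3L}2V_k+3B_F\sigma_1\sqrt{V_k}.
\]
Insert these bounds in (\ref{eq:gap}). The distances to $p$ telescope because $\ell\le\rho$. Using $\E\ip{\hat\zeta_k}{\Delta_{k-1}}=\E\ip{\zeta_k}{\Delta_{k-1}}$, we obtain
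\begin{align*}
K\,\E[Q_x(\bar u)-Q_x(p)]\le{}&\tfrac{\eta+\rho}2r^2-\tfrac{\eta-3L}2V+3B_F\sigma_1\sqrt{KV}+\underbrace{\E\sum_k\ip{\bar z-\zeta_k}{\Delta_k-\Delta_{k-1}}}_{(A1)}\\
&+\underbrace{\E\sum_k\ip{\hat\zeta_k-\bar z}{e_k}}_{(A2)}+\underbrace{\tau\,\E\sum_k\ip{\delta_k}{z-\hat z^k}_n}_{(A3)} .
\end{align*}

The sum in (A1) equals $\ip{\bar z-\zeta_K}{\Delta_K}+\sum_{k<K}\ip{\zeta_{k+1}-\zeta_k}{\Delta_k}$, and $\zeta_{k+1}-\zeta_k=d_{k+1}-(1-\frac1n)d_k$. Hence
\[
(A1)\le4B_FB_G\sqrt V+2B_G\sqrt{SV}\le\tfrac\tau2B_F^2+\tfrac\tau8S+16B_G^2V/\tau .
\]
In (A2), write $\hat\zeta_k=\bar z^{k-1}+\bar\delta_k$. The term with $\bar z^{k-1}$ has mean zero, and $\|\bar\delta_k\|\le\|\delta_k\|_n$. By Lemma \ref{lem:mart},
\[
(A2)\le3\sigma_0\sqrt{KS}+3B_F\sigma_0\sqrt K\le\tau B_F^2+\tfrac\tau8S+21K\sigma_0^2/\tau .
\]
In (A3), write $\delta_k=n(z^k-z^{k-1})+\xi_k$. The $\xi_k$ are martingale differences with $\E\|\xi_k\|_n^2\le n\E\|d_k\|^2$, and
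\[
\ip{\delta_k}{z-\hat z^k}_n=\tfrac n2\big(\|z-z^{k-1}\|_n^2-\|z-z^k\|_n^2\big)+\tfrac12\|d_k\|^2-\|\delta_k\|_n^2+\ip{\xi_k}{z-z^{k-1}}_n .
\]
Lemma \ref{lem:mart} therefore gives
\[
(A3)\le\tau\big(\tfrac n2B_F^2-\tfrac12S+B_F\sqrt{nS}\big)\le\tfrac32\tau nB_F^2-\tfrac\tau4S .
\]

Finally, $3B_F\sigma_1\sqrt{KV}\le\frac\eta8V+18KB_F^2\sigma_1^2/\eta$. The terms in $S$ cancel. The coefficient of $V$ is nonpositive because $\eta\ge4L+43B_G^2/\tau$. We are left with
\[
K\,\E[Q_x(\bar u)-Q_x(p)]\le\tfrac{\eta+\rho}2r^2+3\tau nB_F^2+21K\sigma_0^2/\tau+18KB_F^2\sigma_1^2/\eta .
\]
Substituting $\tau$ and $\eta$ gives (\ref{eq:pd}).
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:levels}}
\begin{proof}
The first inequality in (\ref{eq:levels}) is strong convexity. Since $u^{(0)}$ minimizes $R_x$ and $f$ is $B$-Lipschitz,
\[
\tfrac\rho2\|u^{(0)}-p\|^2\le Q_x(u^{(0)})-Q_x(p)\le B\|u^{(0)}-p\|.
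\]
So the distance is at most $r_0$ and the gap is at most $Br_0=\frac\rho2r_0^2$. The case $s\ge1$ follows by induction from Lemma \ref{lem:pd}. Solving (\ref{eq:pd}) for $K$ and summing over the restarts gives (\ref{eq:cost}).
\end{proof}

\section{Proof of the multilevel methods}
Let $A_t=t(t+1)/2$. Then $A_t\alpha_t=t$, $A_t(1-\alpha_t)=A_{t-1}$ and $A_t\alpha_t^2\le2$.

\medskip\noindent\textbf{Proof of Theorem \ref{thm:upper}}
\begin{proof}
\emph{The estimator.} For $s_0<s\le s_1$ we have $\underline r/2<r_s\le\bar r/2$. There are at most $\log_2T$ such levels, so $\sum_sw_s\le2.5+1+4<8$. Condition on the history before step $t$. The mean of $\hat p_t$ equals that of $u^{(s_1)}(x_t)$, and (\ref{eq:levels}) gives $\E\|u^{(s)}-u^{(s-1)}\|^2\le9r_s^2$. Therefore
\begin{align}\label{eq:ml}
\|\E\hat p_t-p(x_t)\|\le\underline r,\qquad\E\|\hat p_t-p(x_t)\|^2\le2\bar r^2+2\sum_s\frac{9r_s^2}{\pi_s}\le146\bar r^2 .
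\end{align}

\emph{Accuracy.} Put $e_t=\rho(\hat p_t-p(x_t))$, so that $t\nabla P_\rho(x_t)=4\rho(b_{t-1}-b_t)+te_t$. Smoothness and convexity of $P_\rho$ give
\begin{align*}
A_tP_\rho(a_t)-A_{t-1}P_\rho(a_{t-1})-tP(x^*)&\le t\ip{\nabla P_\rho(x_t)}{b_t-x^*}+\rho\|b_t-b_{t-1}\|^2\\
&\le2\rho\big(\|b_{t-1}-x^*\|^2-\|b_t-x^*\|^2\big)+t\ip{e_t}{b_{t-1}-x^*}+\frac{t^2\|e_t\|^2}{4\rho}.
\end{align*}
Let $X^2=\max_{0\le t\le T}\E\|b_t-x^*\|^2$. Sum the inequality, and use (\ref{eq:ml}), $A_T\le T^2$ and $\sum_{t\le T}t^2\le T^3$. For every $t\le T$,
\[
A_t\,\E[P_\rho(a_t)-P(x^*)]+2\rho\,\E\|b_t-x^*\|^2\le39\rho D^2+\rho DX .
\]
Thus $2X^2\le39D^2+DX$, which forces $X\le5D$. It follows that $\E P_\rho(a_T)-P(x^*)\le88\rho D^2/T^2$. Since $P\le Q_{a_T}$, (\ref{eq:levels}) yields
\[
\E P(\hat x)-P(x^*)\le88\rho D^2/T^2+\rho\bar r^2/2\le\eps .
\]

\emph{Cost.} Keeping one term of $w_s$ at a time in (\ref{eq:pi}) gives
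\[
\sum_s\frac{\pi_s}{r_s}=O\Big(\frac1{\bar r}\Big),\qquad\sum_s\frac{\pi_s}{r_s^2}\le\frac{\log_2^2T}{\bar r^2},\qquad\sum_s\frac{\pi_s}{r_s^4}=O\Big(\frac1{\bar r^2\underline r^2}\Big).
\]
Level $s_0$ obeys the same bounds up to constants, because either it is free or $r_{s_0}>\bar r/2$. There are $T+1$ centers. From $T^2=\Theta(\chi)$ and $\rho D^2=\chi\eps$ we get
\[
\frac T{\rho\bar r}=O\Big(\frac{D\chi^{1/4}}\eps\Big),\qquad\frac T{\rho^2\bar r^2}=O\Big(\frac{D^2}{\eps^2}\Big),\qquad\frac T{\rho^2\bar r^2\underline r^2}=O\Big(\frac{\chi^2}{\eps^2}\Big),
\]
and $s_1=O(\log(2+BD/\eps))$. Inserting these estimates in (\ref{eq:cost}) gives (\ref{eq:upper}).
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:det}}
\begin{proof}
Call $\phi=\varphi+\frac\lambda2\|\cdot-x^\circ\|^2+\text{const}$ a $\lambda$-problem, and write $x_\phi$ for its minimizer. Its gradients have the same price as those of $\varphi$. Put $\omega(\lambda)=\max\{1,\rho/\lambda\}^{1/4}$. For $q,h\ge1$, let $\mathcal H(q,h)$ be the following statement.
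\begin{quote}
For every $\lambda\ge\rho/q$ and $r>0$, the minimizer of any $\lambda$-problem can be located deterministically within distance $r$ at price $h\,\omega(\lambda)/(\lambda r)$.
\end{quote}
It is enough to be able to halve a known distance bound $r$ at this price. Indeed, $\|x_\phi-x^\circ\|\le\|x^\circ\|+D$ provides an initial bound, and the prices of successive halvings form a geometric series.

If $\lambda\ge\rho$, an exact gradient step with step size $2/(3\lambda)$ contracts distances by $1/3$. With gradient error $\lambda r/4$ it still halves the bound $r$. Hence $\mathcal H(1,4)$ holds. Now assume $\mathcal H(q,h)$.

\emph{Step 1: small gradients.} Let $\phi$ be a $\mu$-problem with $\mu\ge\rho/q$. We find a point with $\|\nabla\phi\|\le\delta$ at price $O(h\,\omega(\mu)/\delta)$.

Put $\mu_j=2^j\mu$ and $\varrho_j=2^{-j/8}\delta/(40\mu_j)$, and let $J\ge0$ be least with $\mu_J\ge\rho$. Start from $\phi_0=\phi$. For $j=0,\dots,J$, find $v_j$ within distance $\varrho_j$ of the minimizer of the $\mu_j$-problem $\phi_j$, and set $\phi_{j+1}=\phi_j+\frac{\mu_j}2\|\cdot-v_j\|^2$.

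The minimizer of $\phi_{j+1}$ is at least as close to $v_j$ as that of $\phi_j$. So $\|v_{j+1}-v_j\|\le\frac32\varrho_j$ and $\|v_J-v_j\|\le3\varrho_j$. Since $\phi_J$ is $2\mu_J$-smooth,
\[
\|\nabla\phi(v_J)\|\le\|\nabla\phi_J(v_J)\|+\sum_{j<J}\mu_j\|v_J-v_j\|\le3\sum_{j\le J}\mu_j\varrho_j\le\delta .
\]
For $j\le J$ we have $\omega(\mu_j)\le2^{(1-j)/4}\omega(\mu)$. Thus the prices $h\,\omega(\mu_j)/(\mu_j\varrho_j)$ sum to $O(h\,\omega(\mu)/\delta)$.

\emph{Step 2: acceleration.} Let $\phi$ be a $\lambda$-problem with $\lambda\ge0$, and suppose that $a_0=b_0$ is within distance $r$ of a minimizer $x_\phi$. Fix $\mu\ge\rho/q$ and an integer $T\ge1$. Put $\delta=\mu rT^{-3/2}$ and $\delta'=\mu rT^{-2}$. For $t=1,\dots,T$:
\begin{itemize}
\item set $x_t=(1-\alpha_t)a_{t-1}+\alpha_tb_{t-1}$;
\item apply Step 1 to a $(\lambda+\mu)$-problem to find $a_t$ with $\|\nabla\phi(a_t)+\mu(a_t-x_t)\|\le\delta$;
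\item obtain $g_t$ with $\|g_t-\nabla\phi(a_t)\|\le\delta'$;
\item let $b_t$ be the projection of $b_{t-1}-\frac t{4\mu}g_t$ on the ball of radius $r$ about $b_0$.
\end{itemize}
Write $\hat g_t=\nabla\phi(a_t)$. Convexity gives
\[
A_t\phi(a_t)-A_{t-1}\phi(a_{t-1})-t\phi(x_\phi)\le A_t\ip{\hat g_t}{a_t-x_t}+t\ip{\hat g_t}{b_{t-1}-x_\phi}.
\]
The choice of $a_t$ gives $\ip{\hat g_t}{a_t-x_t}\le(\delta^2-\|\hat g_t\|^2)/(2\mu)$. The projected step and $t^2\le2A_t$ give
\[
t\ip{\hat g_t}{b_{t-1}-x_\phi}\le2\mu\big(\|b_{t-1}-x_\phi\|^2-\|b_t-x_\phi\|^2\big)+\frac{A_t}{2\mu}\big(\|\hat g_t\|^2+\delta'^2\big)+2tr\delta'.
\]
The terms in $\|\hat g_t\|^2$ cancel. Summing over $t$,
\begin{align}\label{eq:det}
\phi(a_T)-\phi(x_\phi)\le\frac{4\mu r^2}{T^2}+\frac{T\delta^2}\mu+2r\delta'=\frac{7\mu r^2}{T^2},\quad\text{at price}\quad O\Big(\frac{T^2}{\mu r}\big(T+h\,\omega(\mu)\sqrt T\big)\Big).
\end{align}

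\emph{Step 3: recursion.} Let $q<\rho/\lambda\le4q^2$. Apply Step 2 with $\mu=\rho/q$ and $T=\lceil\sqrt{56\mu/\lambda}\rceil$. The gap is at most $\lambda r^2/8$, so the distance bound is halved. Here $T^2/\mu=O(1/\lambda)$ and $\omega(\mu)\sqrt T=O(\omega(\lambda))$. Also $\mu/\lambda\le2\sqrt{\rho/\lambda}$, so $T=O(\omega(\lambda))$. The price is therefore $O(h\,\omega(\lambda)/(\lambda r))$.

We have shown that $\mathcal H(q,h)$ implies $\mathcal H(4q^2,Ch)$ for an absolute constant $C$. After $\log_2\log_2(4\kappa)+O(1)$ rounds we obtain $\mathcal H(\kappa,O(\log^c(2\kappa)))$. Apply (\ref{eq:det}) once more with $\lambda=0$, $r=D$, $\mu=\eps/D^2$ and $T=4$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:det}}
\begin{proof}
Take $\ell=L$ and merge both sums as in Remark \ref{rem:merge}. Algorithm \ref{alg:pd} is then deterministic. Given $\delta$, let $s$ be least with $\rho r_s\le\delta$. Then $\rho(x-u^{(s)}(x))$ is within $\delta$ of $\nabla P_\rho(x)$. This vector is free if $s=0$. Otherwise $\rho r_s>\delta/2$ and $s\le2^s=2B/(\rho r_s)$, so by (\ref{eq:cost}) it costs $O(B/\delta)$ iterations.

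Lemma \ref{lem:det} now gives an $\eps/2$-minimizer $a$ of $P_\rho$ within the stated cost. Return $u^{(s)}(a)$ for $\delta=\eps/D$. By (\ref{eq:levels}), this adds at most $\delta^2/(2\rho)\le\eps/2$ to the error.
\end{proof}

\section{Proof of the inner lower bound}\label{app:inner}
\textbf{Proof of Theorem \ref{thm:inner}}
\begin{proof}
Rescaling $x$ and $y$ preserves $BD$, $LD^2$, $\ell D^2$ and $B_F\sigma_0$. So we may take $D=1$, $B_F=\sqrt2$ and $F(y)=y_0+\max_{a\in[d]}y_a$. Let $R$ be the indicator of the unit ball of $\R^d$.

\emph{The inner function.} For $w\in(0,1]$, let $\theta$ be the odd function whose derivative is $1$ on $[0,w]$, falls linearly to $0$ on $[w,2w]$, and is $0$ afterwards. Then $|\theta|\le3w/2$, and $\theta'$ is $1/w$-Lipschitz. Put $\gamma=8\eps w$ and draw $a^*\in[d]$ uniformly. With $s=\cut(x)$, define
\[
G(x)_0=2\eps\big(\theta(s_{a^*})-s_{a^*}\big),\qquad G(x)_a=-2\eps\,\theta(s_a)+\gamma\mathbf 1\{a=a^*\}\quad(a\in[d]).
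\]
For an absolute constant $C_1\ge1$, the map $B_FG$ is $C_1\eps$-Lipschitz and its Jacobian is $C_1\eps/w$-Lipschitz. If $\ell\ge C_1\eps$, take $w=C_1\eps/\ell$. Otherwise take $w=1$ and replace $\theta$ and $\cut$ by identity maps, so that $G$ is affine. In both cases the bounds $B$, $L$ and $\ell$ are respected when $c_0\le1/C_1$, and $\gamma\le16C_1\eps/\chi$.

On the unit ball the numbers $2\eps\,\theta(s_a)$ differ by less than $\gamma$. So the maximum is attained at $a^*$, and
\[
f(x)=\gamma-2\eps x_{a^*}.
\]
Thus $P$ is convex, and every $\eps$-solution has $\|x\|\le1$ and $x_{a^*}\ge1/2$.

\emph{The components.} Let $m_0=\min\{m,1+\lfloor\sigma_0^2/\gamma^2\rfloor\}$. Independently of $a^*$, draw a uniform subset $\mathcal J\subseteq[m]$ of size $\lceil m/m_0\rceil$. Define $G_j$ like $G$, with $\gamma$ replaced by $\gamma m/|\mathcal J|$ if $j\in\mathcal J$ and by $0$ otherwise. The average of the $G_j$ is $G$, and their Jacobians coincide. Their variance is $\gamma^2(m/|\mathcal J|-1)\le\sigma_0^2$.

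\emph{The algorithm.} Suppose it makes at most $K$ inner queries, to at most $m_0/4$ different indices. Run it within these budgets against the null map $x\mapsto(0,(-2\eps\,\theta(s_a))_a)$. This run is independent of $(a^*,\mathcal J)$.

A true answer can differ from the null answer only if $j\in\mathcal J$ or, in the nonlinear case, $|s_{a^*}|>w$. A fixed $j$ lies in $\mathcal J$ with probability at most $2/m_0$. Since $\|\cut(x)\|\le2$, at most $4/w^2$ coordinates of $\cut(x)$ exceed $w$ in absolute value. Finally, a point in the unit ball has at most four coordinates that are at least $1/2$. The success probability is therefore at most
\[
\frac12+\frac{4K}{w^2d}+\frac4d,
\]
which is below $2/3$ for large $d$. Since $m_0\ge\min\{m,\sigma_0^2/\gamma^2\}$, the theorem follows.
\end{proof}

\noindent\textbf{Proof of Remark \ref{rem:bounded}}
\begin{proof}
We encode $a^*$ by Shamir's secret sharing \cite{shamir}. Normalize $B_F=\sqrt3$. Let $m\ge2$ be even with $4\gamma^2m\le\sigma_0^2$, and let $d>m$ be prime. Identify $[d]$ with $\mathbb F_d$. Draw a uniform polynomial $h$ of degree at most $m/2$ over $\mathbb F_d$, and put $a^*=h(0)$.

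Delete the indicator term from $G$. To form $G_j$, append a block $y'\in\R^{[m]\times[d]}$ equal to $2\gamma\sqrt m$ times the basis vector with index $(j,h(j))$. Then $\|G_j-G\|\le2\gamma\sqrt m\le\sigma_0$. Take
\[
F(y,y')=y_0+\max_{\deg g\le m/2}\Big\{y_{g(0)}+\frac1{\sqrt m}\sum_jy'_{(j,g(j))}\Big\}.
\]
At $G(x)$, the second term in braces is $2\gamma$ for $g=h$. It is at most $\gamma$ otherwise, because distinct polynomials agree in at most $m/2$ points. So $f(x)=2\gamma-2\eps x_{a^*}$ on the ball.

In the null run, set the zeroth coordinate to $0$ but reveal $h(j)$. Any $m/2$ of these values, even if chosen adaptively, are independent of $h(0)$. An algorithm that queries at most $m/2$ indices therefore succeeds with probability at most $4K/(w^2d)+4/d$.
\end{proof}

\section{Proof of the outer lower bound}
The instance has one block for each $F_i$. A block is a maximum of $T$ convex pieces, each containing a chain of $k$ links. An outer query uncovers one link. Piece $t+1$ is masked by a flat function until the end of chain $t$ has been found. The masks are not convex in $x$, but they never exceed the maximum of the convex pieces.

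\subsection{Construction of one block}
Fix integers $T,k\ge1$, and put
\[
\Delta=\frac1{k\sqrt T},\qquad\gamma=\frac\Delta{4T},\qquad\nu=\frac\gamma{14\sqrt k}.
\]
Let $v_{t,a}\in\R^d$, for $t\in[T]$ and $0\le a\le k+1$, be a uniformly random orthonormal family. For $y=(y^0,y^1,y^2,y^3)\in(\R^d)^3\times\R^T$ define the linear forms
\[
c_{t,0}(y)=\ip{v_{t,0}}{y^2}-k^{-1/2}\ip{v_{t,1}}{y^0},\qquad c_{t,a}(y)=\ip{v_{t,a}-\omega_av_{t,a+1}}{y^{a\bmod2}}\quad(a\in[k]),
\]
where $\omega_a=1$ for $a<k$ and $\omega_k=k^{-1/2}$. Their gradients are pairwise orthogonal and have norm at most $\sqrt2$. With $\vartheta(y)=\nu\max\{3,\|y\|\}$, let
\begin{align*}
W_t(y)&=c_{t,0}(y)+\Big(\sum_{a=1}^k\max\{c_{t,a}(y),\vartheta(y)\}^2\Big)^{1/2},\\
\mathcal F(y)&=\max_{t\in[T]}\Big\{-t\gamma-y_t^3+\max\{W_t(y),\,2\sqrt k\,\vartheta(y)\}\Big\}.
\end{align*}
Let $\psi(s)$ be $0$ for $s\le0$, $s^2/(2\gamma)$ for $0\le s\le\gamma$, and $s-\gamma/2$ for $s\ge\gamma$. Define
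\[
q_1=1,\qquad q_{t+1}(x)=\psi\Big(\frac{\ip{v_{t,k+1}}{\cut(x)}}k-\nu\Big),\qquad\mathcal G(x)=\Big(x,\,x,\,\sum_{t=1}^Tq_t(x)v_{t,0},\,q(x)\Big).
\]

\begin{lemma}\label{lem:block}
There is an absolute constant $C_2$ such that the following hold.
\begin{itemize}
\item[(a)] $\mathcal F$ is convex and $4$-Lipschitz. The map $\mathcal G$ is $C_2$-Lipschitz, and $\partial\mathcal G$ is $C_2T^2\Delta$-Lipschitz. If $T=1$, then $\mathcal G$ is affine.
\item[(b)] $\mathcal F\circ\mathcal G$ is convex on the unit ball.
\item[(c)] If $\|x\|\le1$ and $\ip{v_{T,k+1}}x\le\nu$, then $\mathcal F(\mathcal G(x))$ exceeds its minimum over the unit ball by at least $0.4\Delta$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The norm of a vector of nonnegative convex functions is convex. The Lipschitz constant of $\mathcal F$ is at most $1+2\sqrt2+2\sqrt k\nu\le4$. The $v_{t,a}$ are orthonormal, $0\le\psi'\le1$, and $\psi'$ is $1/\gamma$-Lipschitz. So $\mathcal G$ is $O(1)$-Lipschitz, and $\partial\mathcal G$ has Lipschitz constant $O(1/(k^2\gamma)+1/k)=O(T^2\Delta)$.

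(b) Let $\|x\|\le1$ and $\xi_t=\ip{v_{t,k+1}}x$. Then $\|q(x)\|^2\le2$, so $\|\mathcal G(x)\|\le3$ and $\vartheta(\mathcal G(x))=3\nu$. The term $q_t$ in $c_{t,0}$ cancels $y_t^3$. Therefore $\mathcal F(\mathcal G(x))=\max_t\max\{h_t(x),\tilde h_t(x)\}$, where
\begin{align*}
h_t(x)&=-t\gamma-k^{-1/2}\ip{v_{t,1}}x+\Big(\sum_{a=1}^k\max\{\ip{v_{t,a}-\omega_av_{t,a+1}}x,3\nu\}^2\Big)^{1/2},\\
\tilde h_t(x)&=-t\gamma-q_t(x)+6\sqrt k\nu .
\end{align*}
Each $h_t$ is convex. The norm is at least $k^{-1/2}$ times the sum of the $k$ inner products, and this sum telescopes. Hence
\begin{align}\label{eq:exit}
h_t(x)\ge-t\gamma-\xi_t/k .
\end{align}
Since $\psi(s)\ge s-\gamma/2$ and $\nu+6\sqrt k\nu\le\gamma/2$, we get $\tilde h_{t+1}(x)\le-t\gamma-\xi_t/k\le h_t(x)$. The remaining mask $\tilde h_1$ is a constant below $-1$. So $\mathcal F\circ\mathcal G=\max\{\tilde h_1,h_1,\dots,h_T\}$ on the ball, and this function is convex.

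(c) Take the unit vector with coordinates $1/\sqrt{2Tk}$ along $v_{t,a}$ for $a\in[k]$ and $1/\sqrt{2T}$ along $v_{t,k+1}$. All $k$ links of each chain vanish there. So $h_t=-t\gamma-\Delta/\sqrt2+3\sqrt k\nu\le-0.7\Delta$ for every $t$, and the minimum is at most $-0.7\Delta$. If $\xi_T\le\nu$, then (\ref{eq:exit}) gives $h_T(x)\ge-\Delta/4-\nu\ge-0.3\Delta$.
\end{proof}

\subsection{Bounding the progress of an algorithm}
\begin{lemma}\label{lem:hide}
Take $n$ independent blocks. Suppose that an outer query addresses one block, while an inner query addresses all of them. Fix an algorithm with a finite budget independent of $d$ that outputs $(\hat x_1,\dots,\hat x_n)$. With probability tending to $1$ as $d\to\infty$, every block $i$ that receives fewer than $T(k+1)$ outer queries satisfies $\ip{v_{T,k+1}}{\cut(\hat x_i)}\le\nu$.
\end{lemma}
\begin{proof}
\emph{A simulated run.} Fix the random seed of the algorithm. Each block has a state $(t,a)$ with $0\le a\le k$, initially $(1,0)$. An outer query moves its block to the next state in lexicographic order. After $T(k+1)$ such queries the block is finished.

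In state $(t,a)$, call $v_{s,b}$ \emph{open} if $(s,b)\le(t,a)$ and \emph{closed} otherwise. In a finished block all vectors are open and all answers are the true ones. In state $(t,a)$ we answer as follows.
\begin{itemize}
\item An inner query is answered with $q_s$ replaced by $0$ for $s>t$.
\item An outer query is answered with the convex function $\tilde{\mathcal F}\le\mathcal F$ obtained by setting $c_{s,b}=-\infty$ for all $(s,b)>(t,a)$. We call these forms \emph{dropped}.
\end{itemize}
Each answer depends only on vectors that are open after the query. By induction, each query and the output are functions of the vectors open at that time. Given these, each closed vector is uniform on the unit sphere of the orthogonal complement of the open vectors of its block. This complement has dimension at least $d-T(k+2)$.

For $u\in\R^d$, let $u'$ be its projection on that complement. By Markov's inequality and a union bound, with probability tending to $1$,
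\begin{align}\label{eq:small}
|\ip vu|\le\tfrac\nu8\|u'\|\quad\text{for every closed }v.
\end{align}
This holds simultaneously for the parts $u=y^0,y^1,y^2$ of every outer query, and for $u=\cut(x_i)$ at every inner query and at the output. The conclusion of the lemma then holds in the simulated run. It remains to show that, on this event, the simulated answers are the true ones.

\emph{Inner queries.} For $s\ge t$, (\ref{eq:small}) gives $|\ip{v_{s,k+1}}{\cut(x_i)}|\le\nu/4$. So $q_{t+1},\dots,q_T$ vanish near $x_i$, and the value and Jacobian are correct.

\emph{Outer queries.} Let $U$ be the span of the $y^3$ coordinates and the gradients of the forms that are not dropped. Put $y'=((y^0)',(y^1)',(y^2)',0)$. The only closed vector involved in $U$ is $v_{t,a+1}$, and it occurs in a single part. Hence
\[
\dist(y,U)^2\ge(1-\nu^2/64)\|y'\|^2\ge\|y'\|^2/4 .
\]
A dropped form $c$ involves only closed vectors, so $|c(y)|\le\frac\nu4\|y'\|\le\frac\nu2\dist(y,U)$. It also vanishes on $U$. Therefore every $p\in U+\R y$ satisfies
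\[
|c(p)|\le\tfrac\nu2\dist(p,U)<\vartheta(p).
\]
Wherever all dropped forms are below $\vartheta$, the dropped links of piece $t$ have no effect, and $W_s\le(1+\sqrt k)\vartheta\le2\sqrt k\vartheta$ for $s>t$. So $\mathcal F=\tilde{\mathcal F}$ on a neighborhood of $U+\R y$. In particular, the value and subgradient at $y$ are correct.

The function $\tilde{\mathcal F}$ depends only on the norm of its argument and on its projection on $U$. It is thus invariant under reflection in $U+\R y$. By uniqueness, $p=\prox_{\tau\tilde{\mathcal F}}(y)$ lies in this subspace. Since $\mathcal F\ge\tilde{\mathcal F}$ with equality at $p$, we also have $p=\prox_{\tau\mathcal F}(y)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:outer}}
\begin{proof}
Let $\Lambda=BD/(21C_2\sqrt n\,\eps)$, which is at least $1$ if $c_0\le1/(21C_2)$. Choose
\[
T=\max\Big\{1,\Big\lfloor\min\Big\{\Lambda^2,\sqrt{\ell D^2/(42C_2\eps)}\Big\}\Big\rfloor\Big\},\qquad k=\lfloor\Lambda/\sqrt T\rfloor .
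\]
Then $k\ge1$ and $1/\Lambda\le\Delta\le2/\Lambda$. Take $n$ independent blocks $(\mathcal F_i,\mathcal G_i)$, and set
\[
G(x)=\Big(\frac{B_GD}{C_2\sqrt n}\,\mathcal G_i\Big(\frac{\sqrt n\,x_i}D\Big)\Big)_{i\in[n]},\qquad F_i(y)=\frac{BD}{4C_2\sqrt n}\,\mathcal F_i\Big(\frac{C_2\sqrt n\,y_i}{B_GD}\Big).
\]
Let $R$ be the indicator of $\{x:\|x_i\|\le D/\sqrt n\text{ for all }i\}$.

By Lemma \ref{lem:block}, $F_i$ is convex and $B_F$-Lipschitz, $G$ is $B_G$-Lipschitz, and each $F_i\circ G$ is convex on $\dom R$. If $T=1$, then $G$ is affine. Otherwise the Lipschitz constant of $B_F\partial G$ is at most
\[
\sqrt nBT^2\Delta/D\le42C_2nT^2\eps/D^2\le n\ell\le L.
\]
The set $\dom F_i^*$ is supported on block $i$, so each block of a vector $z\in Z$ has norm at most $B_F/n$. Hence the separable function $\ip z{G(x)}$ has an $\ell$-Lipschitz gradient, and all the assumptions hold.

Suppose the algorithm makes at most $nTk/2$ outer queries. Then at least half of the blocks are unfinished. By Lemmas \ref{lem:hide} and \ref{lem:block}(c), with probability tending to $1$,
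\[
P(\hat x)-P(x^*)\ge\frac12\cdot\frac{BD}{4C_2\sqrt n}\cdot0.4\Delta\ge\frac{21}{20}\eps .
\]
So, for large $d$, the algorithm fails on some instance with probability greater than $1/3$. Finally,
\[
nTk/2\ge n\Lambda\sqrt T/4=\Omega\big(n\Lambda\min\{\Lambda,\chi^{1/4}\}\big),
\]
which is the stated bound.
\end{proof}

\end{document}
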